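\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\pen}{p_{\lambda,\delta}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Consistency in\\Differentiable Structure Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Bello, Ravikumar and Aragam showed that the Gaussian log-likelihood with a quasi-MCP penalty, optimized over directed acyclic graphs (DAGs), selects exactly the sparsest representations of the true distribution, with no faithfulness assumption. We give a short proof. The square root of the excess negative log-likelihood is Lipschitz in the edge weights, so rounding small weights to zero reduces the problem to counting edges in finitely many graphs. The proof needs no compactness, no enumeration of the equivalence class by permutations, and no uniform law of large numbers. It gives explicit tuning conditions. The original argument treats the population score, while ours treats the population and sample scores at once and lists all global minimizers. This also settles how the probabilistic form of the theorem must be read: in large samples, the minimizers form one Markov equivalence class of sparsest DAGs, even when several such classes exist. A separate one-paragraph argument proves the population theorem for general likelihoods.
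\end{abstract}

\section{Introduction}

A directed acyclic graph (DAG) records which variables in a system act directly on which others. Score-based structure learning estimates this graph by optimizing a measure of fit to data $\mathbf X$. In the differentiable formulation of \citet{zheng2018}, one solves
\begin{equation}\label{eq:csl}
\min_{B\in\R^{p\times p}}\ \mathrm{score}(B;\mathbf X)\quad\text{subject to}\quad h(B)=0,
\end{equation}
where the smooth function $h$ vanishes exactly on the weighted adjacency matrices of DAGs.

Many DAGs can generate the same distribution, so it is not obvious which ones \eqref{eq:csl} selects. \citet{deng2024} answered this for the negative log-likelihood (NLL) plus quasi-MCP, a continuous penalty that is constant on weights larger than a threshold. Their main theorem (Theorem~1 there) says that, in the linear Gaussian model and for all sufficiently small tuning parameters, the global minimizers are the representations of the true distribution with the fewest edges.

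For the $\ell_0$ penalty this is easy. There are finitely many graphs, and each one that cannot represent the distribution loses a fixed amount of likelihood. The difficulty with a continuous penalty is that small weights are charged less than a full edge. We show that the easy argument survives once these weights are rounded to zero.

\textbf{Contributions.} Our contribution is a proof that rests on Hadamard's inequality, least squares, and the discriminant of a quadratic. Specifically:
\begin{enumerate}
\item (Section~\ref{sec:main}) We find all global minimizers for every input covariance near the true one (Theorem~\ref{thm:main}). At the true covariance this is the identity proved by \citet{deng2024}, under the same hypotheses and on the same unbounded parameter space.
\item (Section~\ref{sec:sample}) We read off the large-sample behaviour for fixed tuning parameters (Theorem~\ref{thm:sample}). The original theorem is printed as an equality between sample minimizers and population parameters, but is proved for the population score. Taken literally, the printed equality is false. We determine exactly when it holds for the underlying graphs, and this includes every faithful distribution.
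\item (Section~\ref{sec:general}) We give a short proof of the population theorem for general likelihoods, without assuming a finite equivalence class (Theorem~\ref{thm:general}).
\end{enumerate}

\section{Related work}

The proof of \citet{deng2024} first describes the equivalence class through one Cholesky factorization per permutation \citep{aragam2015}, which yields a smallest nonzero weight. It then splits the parameter space into three regions by the value of the penalty, separates one region from the equivalence class, and turns this separation into a likelihood gap by compactness. \citet{deng2025} develop the theory for binary data.

Two recent papers are closest to ours. \citet{deng2026} prove the population identity for generalized linear DAGs. Their explicit thresholds involve a minimal signal, curvature over all topological orders, and a gap between compatible and incompatible orders. Their sample results use empirical process bounds and localization, with tuning that depends on $n$. \citet{asiaee2026} prove the identity for saturated penalties in Gaussian models with hidden confounding, on a compact parameter domain and without a finite equivalence class. They also prove sample consistency, thresholding approximate minimizers to recover a support. This uses uniform convergence of the likelihood and, for exact minimizers, uniform control of its derivatives near the target. Both papers cover models that our Theorem~\ref{thm:main} does not, and our comparison concerns the hypotheses and tools they state rather than every step of their proofs. In the Gaussian DAG model, one inequality (Lemma~\ref{lem:lip}) lets us do without the minimal signal, the analysis by orders, compactness and uniform convergence.

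Several of our ingredients are classical. A likelihood gap over finitely many graphs underlies the consistency of BIC and $\ell_0$ scores \citep{chickering2002,brouillard2020}. Sparsest DAGs were studied as a target by \citet{vandegeer2013} and \citet{raskutti2018}, and the profile likelihood appears in \citet{ng2020}. In regression, \citet{shen2012} and \citet{zhang2012} relate global minimizers under concave penalties to $\ell_0$ solutions and oracle least squares fits. The idea behind Lemma~\ref{lem:lip}, that a nonnegative function with bounded second derivative has a Lipschitz square root, is associated with \citet{glaeser1963} and is used in learning theory by \citet{srebro2010}. Finally, Theorem~\ref{thm:general} uses a compactness argument of a familiar kind; compare \citet{pan2021} on capped penalties and \citet{asiaee2026}.

\section{Preliminaries}

\textbf{Graphs and matrices.} We identify a DAG $G$ on $\{1,\dots,p\}$ with its edge set, of size $|G|$. A matrix $B$ has columns $B_j$, Frobenius norm $\|B\|_F$ and graph $G(B)=\{(i,j):B_{ij}\ne0\}$. We call $B$ \emph{acyclic} if $G(B)$ is a DAG. In that case $B_{jj}=0$ and $\det(I-B)=1$. For a set $\mathcal B$ of parameters, $\gG(\mathcal B)$ is the set of their graphs. The letter $S$ always denotes a positive definite matrix, with extreme eigenvalues $\Lambda_{\min}(S)$ and $\Lambda_{\max}(S)$, and we put
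\[
\|v\|_S^2=v^\top Sv,\qquad K_S=\sqrt{\Lambda_{\max}(S)/\Lambda_{\min}(S)}.
\]

\textbf{Markov equivalence and faithfulness.} Write $\gI(G)$ for the $d$-separations of $G$ and $\gI(P)$ for the conditional independences of $P$. We say that $P$ is \emph{Markov} to $G$ if $\gI(G)\subseteq\gI(P)$, and \emph{faithful} to $G$ if the two sets are equal. The Markov equivalence class of $G$ is $\gM(G)=\{H:\gI(H)=\gI(G)\}$. These notions are not needed for Theorem~\ref{thm:main}.

\section{Linear Gaussian SEMs: A proof by rounding}

\subsection{The model and its profile likelihood}

Consider the structural equation model (SEM) $X=B^\top X+N$, where $B$ is acyclic, $N\sim\mathcal N(0,\Omega)$ and $\Omega=\diag(\omega_1^2,\dots,\omega_p^2)$ is positive definite. Its covariance is $S$ exactly when $(I-B)^\top S(I-B)=\Omega$, and we then say that $(B,\Omega)$ \emph{represents} $S$. Let $\Sigma$ be the true covariance, and let $\widehat\Sigma=\frac1n\sum_{i=1}^n\mathbf x_i\mathbf x_i^\top$ be computed from $n$ i.i.d.\ observations. Up to a constant, the NLL is
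\begin{equation}\label{eq:nll}
\ell_S(B,\Omega)=\frac12\sum_{j=1}^p\Big(\log\omega_j^2+\frac{\|e_j-B_j\|_S^2}{\omega_j^2}\Big),
\end{equation}
with $S=\Sigma$ for the population and $S=\widehat\Sigma$ for the sample.

For fixed $B$, the unique optimal $\Omega$ is $\Omega_S(B)$, with entries $\omega_j^2=\|e_j-B_j\|_S^2$. Up to a constant depending only on $S$, the value of $2\ell_S$ there is
\begin{equation}\label{eq:D}
D_S(B)^2:=\sum_{j=1}^p\log\|e_j-B_j\|_S^2-\log\det S.
\end{equation}
The matrix $(I-B)^\top S(I-B)$ has determinant $\det S$ and diagonal $\Omega_S(B)$. By Hadamard's inequality (Fact~\ref{fact:had}), the right side of \eqref{eq:D} is therefore nonnegative, and it vanishes exactly when $(B,\Omega_S(B))$ represents $S$. We take $D_S(B)\ge0$.

For a DAG $G$, define
\[
d_S(G)=\min\{D_S(B):G(B)\subseteq G\}.
\]
Each column is a least squares problem, so the minimum is attained at a unique matrix $B_S(G)$. Its $j$th column equals $S_{AA}^{-1}S_{Aj}$ on the parent set $A$ of $j$. We call $\theta_S(G)=(B_S(G),\Omega_S(B_S(G)))$ the \emph{fit} of $G$. Both $\theta_S(G)$ and $d_S(G)$ are continuous in $S$.

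\subsection{Equivalence and minimality}

Let $\gE$ be the set of representations of $\Sigma$, and let $s$ be their least number of edges. Let $\gE_{\min}$ consist of those with $s$ edges, and put $\gG_{\min}=\gG(\gE_{\min})$. The set $\gE_{\min}$ is the minimal equivalence class $\gE_{\min}(\Theta^0)$ of \citet{deng2024}, where $\Theta^0=\Sigma^{-1}$.

Call $G$ an \emph{I-map} if $d_\Sigma(G)=0$, that is, if $G$ contains the graph of an element of $\gE$. Every I-map has at least $s$ edges, and those with exactly $s$ edges form $\gG_{\min}$. An element of $\gE$ has $D_\Sigma=0$, so it is the fit of its own graph. Hence
\begin{equation}\label{eq:Emin}
\gE_{\min}=\{\theta_\Sigma(G):G\in\gG_{\min}\}.
\end{equation}
Since there are finitely many DAGs,
\[
\gamma:=\min\{d_\Sigma(G):G\text{ is not an I-map}\}>0\qquad(\min\emptyset=\infty).
\]

\subsection{The penalty}

Quasi-MCP is a reparametrization of the minimax concave penalty \citep{zhang2010}. For $\lambda,\delta>0$, it is $\pen(t)=\lambda(|t|-t^2/(2\delta))$ when $|t|\le\delta$, and $\pen(t)=\lambda\delta/2$ otherwise. We use only the bounds
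\begin{equation}\label{eq:pen}
\lambda\min(|t|,\delta)\ \le\ 2\pen(t)\ \le\ \lambda\delta\,\mathbf 1(t\ne0).
\end{equation}
Put $\pen(B)=\sum_{i\ne j}\pen(B_{ij})$, and let $\gO(S)$ be the set of global minimizers of
\begin{equation}\label{eq:opt}
\min_{B,\Omega}\ \ell_S(B,\Omega)+\pen(B)\quad\text{subject to}\quad h(B)=0,\ \Omega>0.
\end{equation}

\subsection{Recovering the minimal models}\label{sec:main}

The following lemma bounds the cost of rounding.

\begin{lemma}\label{lem:lip}
If $B$ is acyclic and $G(B')\subseteq G(B)$, then $D_S(B')\le D_S(B)+K_S\|B'-B\|_F$.
\end{lemma}

It implies that solving \eqref{eq:opt} amounts to fitting each sparsest I-map by least squares and keeping the best ones. Write $\gG_S=\argmin_{G\in\gG_{\min}}d_S(G)$.

\begin{theorem}\label{thm:main}
Let $\lambda,\delta>0$ be small enough that
\begin{equation}\label{eq:small}
K_\Sigma\,p\,\delta+\sqrt{\lambda\delta s}<\gamma.
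\end{equation}
Then, for every $S$ in some neighbourhood of $\Sigma$,
\[
\gO(S)=\{\theta_S(G):G\in\gG_S\}\qquad\text{and}\qquad\gG(\gO(S))=\gG_S.
\]
In particular, $\gO(\Sigma)=\gE_{\min}$.
\end{theorem}

The proof (Appendix~\ref{app:main}) rounds to zero all weights of magnitude below $\delta$ and looks at the graph that remains. If it is not an I-map, the candidate already fitted poorly before rounding. If it is an I-map, its own fit is so good that the small weights cost more in penalty than they can gain in likelihood.

\begin{remark}
Any even penalty that vanishes at $0$, is concave on $[0,\infty)$ and equals $\lambda\delta/2$ on $[\delta,\infty)$ satisfies \eqref{eq:pen}. So the same proof covers MCP, capped $\ell_1$ and SCAD \citep{fan2001}. Condition \eqref{eq:small} is not optimized. Proofs based on a minimal signal can allow a larger $\delta$ when $\lambda$ is small.
\end{remark}

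\subsection{Sample minimizers and Markov equivalence}\label{sec:sample}

Let $\gO_n=\gO(\widehat\Sigma)$. Since $\widehat\Sigma\to\Sigma$ almost surely, Theorem~\ref{thm:main} already describes $\gO_n$ for large $n$. The only remaining question is which graphs in $\gG_{\min}$ tie.

\begin{theorem}\label{thm:sample}
Fix $\lambda,\delta>0$ satisfying \eqref{eq:small}. Almost surely, $\gG(\gO_n)$ is a single Markov equivalence class contained in $\gG_{\min}$ for all large $n$, and $\max_{\theta\in\gO_n}\operatorname{dist}(\theta,\gE_{\min})\to0$. Consequently,
\[
\lim_{n\to\infty}P\big(\gG(\gO_n)=\gG(\gE_{\min})\big)=
\begin{cases}
1&\text{if $\gG_{\min}$ is a single Markov equivalence class,}\\
0&\text{otherwise.}
\end{cases}
\]
If $\mathcal N(0,\Sigma)$ is faithful to $G^0$, then $P(\gG(\gO_n)=\gM(G^0))\to1$.
\end{theorem}

The first case is the sparsest Markov representation condition of \citet{raskutti2018}. The last assertion is Theorem~2 of \citet{deng2024}.

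\begin{remark}[How to read the original statement]\label{rem:reading}
Theorem~1 of \citet{deng2024} is printed as $P(\gO_n=\gE_{\min})\to1$. Its proof begins by replacing the sample NLL with the population NLL, and their Appendix~B.3 explains that $n\to\infty$ is used in this sense. The result proved there is thus $\gO(\Sigma)=\gE_{\min}$, which Theorem~\ref{thm:main} gives in full. No proof can give the printed statement literally. As an equality of parameter sets, the event has probability zero (Appendix~\ref{app:param}). As an equality of sets of graphs, its limiting probability is given by Theorem~\ref{thm:sample}, and the second case does occur (Appendix~\ref{app:cycle}).
\end{remark}

\section{Regularized log-likelihood for general models}\label{sec:general}

Now let $\theta=(\psi,\xi)$ parametrize the structural functions and the noise of a general SEM, with weighted adjacency matrix $B(\theta)$. We consider only those $\theta$ for which $B(\theta)$ is acyclic. Let $\ell$ be the population NLL, finite at the true parameter $\theta^0$. The excess $L(\theta)=\ell(\theta)-\ell(\theta^0)$ is a Kullback--Leibler divergence. It is nonnegative and vanishes exactly on the set $\gE$ of parameters that induce the true distribution. Define $s$ and $\gE_{\min}$ from $\gE$ as before.

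\begin{assumption}\label{ass}
The map $\theta\mapsto B(\theta)$ is continuous, and $\{\theta:L(\theta)\le\epsilon\}$ is compact for every $\epsilon>0$.
\end{assumption}

Theorem~4 of \citet{deng2024} assumes that $\gE$ is finite, that $B$ is Lipschitz, and that the sublevel sets are bounded. Its proof also takes these sets to be closed. Since the acyclic matrices form a closed set, those conditions imply Assumption~\ref{ass}.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass}, for all sufficiently small $\lambda,\delta>0$, the set of global minimizers of $\ell(\theta)+\pen(B(\theta))$ is $\gE_{\min}$.
\end{theorem}

This is the population statement that their proof addresses. We make no sample claim at this level of generality, where the literal version fails for the reasons in Remark~\ref{rem:reading}.

\section{Conclusion}

In the Gaussian model, the consistency of quasi-MCP follows from the usual argument for the $\ell_0$ penalty and one Lipschitz inequality. The argument depends on the data only through finitely many strict inequalities, so it covers samples with no additional estimates. Our results concern global minimizers in fixed dimension. They do not address whether a gradient method finds these minimizers, or how the gap $\gamma$ behaves as $p$ grows.

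\appendix

\section{Standard Technical Results}

The first fact is the only cited result on which Theorem~\ref{thm:main} depends.

\begin{fact}[Hadamard's inequality]\label{fact:had}
A positive definite matrix $M$ satisfies $\det M\le\prod_jM_{jj}$, with equality if and only if $M$ is diagonal \citep[Section~7.8]{horn2013}.
\end{fact}

The second serves only to express the answer in terms of Markov equivalence.

\begin{fact}\label{fact:gm}
Let $G$ be a DAG.
\begin{enumerate}
\item[(a)] $\mathcal N(0,S)$ is Markov to $G$ if and only if $S$ has a representation $(B,\Omega)$ with $G(B)\subseteq G$. This is the Gaussian case of the factorization theorem \citep{lauritzen1996}.
\item[(b)] Markov equivalent DAGs have the same skeleton \citep{verma1990}.
\item[(c)] Some nondegenerate $\mathcal N(0,S)$ is faithful to $G$ \citep{spirtes2000}.
\item[(d)] If $P$ is faithful to $G$, then the DAGs with the fewest edges to which $P$ is Markov are exactly those in $\gM(G)$ \citep{raskutti2018}.
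\end{enumerate}
\end{fact}

\section{Detailed Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
After $\Omega$ is profiled out, \eqref{eq:opt} asks us to minimize $Q(B)=D_S(B)^2+2\pen(B)$ over acyclic $B$. Put
\[
m=\min_{G\in\gG_{\min}}d_S(G)^2+\lambda\delta s.
\]
By \eqref{eq:pen}, $Q(B_S(G))\le m$ for every $G\in\gG_S$. The following finitely many strict inequalities hold at $S=\Sigma$, where $m=\lambda\delta s$, and so by continuity they hold for all $S$ near $\Sigma$:
\begin{enumerate}
\item[(i)] $d_S(G)-K_Sp\delta>\sqrt m$ for every $G$ that is not an I-map (by \eqref{eq:small});
\item[(ii)] $2K_Sd_S(G)<\lambda$ for every I-map $G$;
\item[(iii)] $m<\lambda\delta(s+1)$.
\end{enumerate}

Fix such an $S$ and any acyclic $B$. Obtain $B'$ by setting to zero the entries with $|B_{ij}|<\delta$. Let $G=G(B')$, $d=d_S(G)$ and $r=\|B-B'\|_F\le p\delta$. Lemma~\ref{lem:lip} and \eqref{eq:pen} give
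\[
D_S(B)\ge d-K_Sr,\qquad 2\pen(B)\ge\lambda\delta|G|+\lambda r,
\]
where we used $d\le D_S(B')$ and $r\le\sum_{i,j}|B_{ij}-B'_{ij}|$.

If $G$ is not an I-map, then $Q(B)\ge D_S(B)^2>m$ by (i). If $G$ is an I-map, the inequality $x^2\ge d^2+2d(x-d)$ at $x=D_S(B)$ gives
\[
Q(B)\ \ge\ \big(d^2+\lambda\delta|G|\big)+(\lambda-2K_Sd)\,r.
\]
The first term is at least $m$, with equality only if $G\in\gG_S$. This follows from the definition of $m$ when $|G|=s$, and from (iii) when $|G|>s$. By (ii), the second term is positive unless $r=0$.

Hence $\min Q=m$. Moreover, $Q(B)=m$ forces $G(B)=G\in\gG_S$ and $D_S(B)=d$, that is, $B=B_S(G)$. Conversely, each $B_S(G)$ with $G\in\gG_S$ is a minimizer, so it has $s$ edges and its graph is all of $G$. Finally, $\gG_\Sigma=\gG_{\min}$, so \eqref{eq:Emin} gives $\gO(\Sigma)=\gE_{\min}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}

\begin{proof}
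Almost surely $\widehat\Sigma\to\Sigma$. So for all large $n$, Theorem~\ref{thm:main} gives $\gG(\gO_n)=\gG_{\widehat\Sigma}\ne\emptyset$, and $\gO_n$ consists of the fits of these graphs. The claim about distances follows because $\theta_{\widehat\Sigma}(G)\to\theta_\Sigma(G)\in\gE_{\min}$ for each $G\in\gG_{\min}$.

By Fact~\ref{fact:gm}(a), Markov equivalent DAGs carry the same Gaussian distributions. They therefore have the same maximal likelihood, and so the same value of $d_S$, for every $S$. By (b) they have equally many edges. Thus $\gG_{\min}$ and $\gG_{\widehat\Sigma}$ are unions of Markov equivalence classes.

Now let $G$ and $H$ be inequivalent, labelled so that $\gI(G)\not\subseteq\gI(H)$. By (c), some $\mathcal N(0,S)$ is faithful to $H$, and then $d_S(H)=0<d_S(G)$ by (a). So $\exp(d_S(G)^2)-\exp(d_S(H)^2)$, which is a rational function of $S$, is not identically zero. Its zero set is therefore Lebesgue null. For $n\ge p$ the Wishart matrix $\widehat\Sigma$ has a density, so almost surely $G$ and $H$ do not tie. Hence $\gG_{\widehat\Sigma}$ is a single class, and the displayed limit follows. Under faithfulness, (a) and (d) give $\gG_{\min}=\gM(G^0)$.
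\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
For $\epsilon>0$, let $C_\epsilon$ be the set of $\theta$ such that $L(\theta)\le\epsilon$ and fewer than $s$ entries of $B(\theta)$ exceed $\epsilon$ in magnitude. These sets are compact and decrease as $\epsilon\downarrow0$. A point common to all of them would lie in $\gE$ and have fewer than $s$ edges. So some $C_\epsilon$ is empty.

Take $\delta\le\epsilon$ and $m:=\lambda\delta s/2\le\epsilon$. Every $\theta$ either has $L(\theta)>m$, or has $s$ entries of magnitude above $\delta$, whose penalties alone sum to $m$. Thus $L(\theta)+\pen(B(\theta))\ge m$. Equality requires that $L(\theta)=0$ and that there be no further nonzero entry, so that $\theta\in\gE_{\min}$. Conversely, every $\theta\in\gE_{\min}$ has value at most $m$ by \eqref{eq:pen}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lip}}

\begin{proof}
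Put $R=B'-B$ and $r=\|R\|_F$. The matrix $B+tR$ is acyclic for every real $t$. Since $B_{jj}=0$, we have $\|e_j-B_j\|_S^2\ge\Lambda_{\min}(S)$, while $\sum_j\|R_j\|_S^2\le\Lambda_{\max}(S)r^2$. Using $\log x\le x-1$ and expanding the squares,
\[
0\le D_S(B+tR)^2=D_S(B)^2+\sum_j\log\frac{\|e_j-B_j-tR_j\|_S^2}{\|e_j-B_j\|_S^2}\le D_S(B)^2+bt+K_S^2r^2t^2,
\]
where $b$ does not depend on $t$. The quadratic on the right is nonnegative on $\R$, so $|b|\le2K_SrD_S(B)$. Setting $t=1$ gives $D_S(B')^2\le(D_S(B)+K_Sr)^2$.
\end{proof}

\section{Additional Examples and Details}

This appendix supports Remark~\ref{rem:reading}. None of the proofs above depends on it.

\subsection{Sample minimizers are not population parameters}\label{app:param}

Let $(B,\Omega)\in\gO_n$, and let $j$ be a node with no parents in $G(B)$. By \eqref{eq:nll}, $\omega_j^2=\widehat\Sigma_{jj}$, whereas $(B,\Omega)\in\gE$ would require $\omega_j^2=\Sigma_{jj}$. Almost surely $\widehat\Sigma_{jj}\ne\Sigma_{jj}$ for all $j$. Hence $P(\gO_n=\gE_{\min})=0$ for all $n$, $\lambda$ and $\delta$.

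\subsection{Sparsest DAGs need not be Markov equivalent}\label{app:cycle}

\citet{raskutti2018} observed this phenomenon. For an explicit Gaussian instance, take $p=4$ and $\Sigma^{-1}=3I-A$, where $A$ is the adjacency matrix of the undirected cycle $1,2,3,4$.

Let $(B,\Omega)\in\gE$, and let $j$ be a sink of $G(B)$. From $\Sigma^{-1}=(I-B)\Omega^{-1}(I-B)^\top$ we get $\Sigma^{-1}e_j=(e_j-B_j)/\omega_j^2$. So the parents of a sink are the nonzero off-diagonal positions in its column of the precision matrix, which here are its two neighbours on the cycle. By symmetry, take $j=4$. Deleting this node leaves an SEM on the other three, whose precision matrix is the Schur complement
\[
\begin{pmatrix}8/3&-1&-1/3\\-1&3&-1\\-1/3&-1&8/3\end{pmatrix}.
\]
A sink of this SEM therefore has two parents. After it is deleted, the remaining off-diagonal precision entry is still negative, so the last two nodes are adjacent.

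Thus every element of $\gE$ has five edges, and its only nonadjacent pair consists of its sink and the opposite node of the cycle. Every node is the sink of some element of $\gE$, as one sees by regressing each variable on its predecessors in an order that ends with that node. So $\gG_{\min}$ contains two different skeletons, and by Fact~\ref{fact:gm}(b) it is not a single Markov equivalence class.

\end{document}
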